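# ONLINE CONVEX OPTIMIZATION WITH PREDICTION: ACCELERATION IN EVERY NORM AND ON EVERY NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online convex optimization in which $n$ decisions are coupled through an arbitrary network. The decision maker has possibly inexact predictions of the costs within $L$ hops of the decisions requested so far. For smooth Euclidean costs, simulating accelerated gradient descent gives dynamic regret $O(1/L^2)$ per decision.

We show that acceleration needs neither Euclidean geometry nor momentum. Re-solving the visible problem and averaging past solutions gives $O(1/L^2)$ on the time axis and $O(4^{\log^* n}/L^2)$ on every network. This holds in every norm and dimension, and prediction errors do not accumulate. The iterated logarithm is unavoidable: for $2^{\log^* n}\le L\le\sqrt n$, the minimax regret per decision is $2^{\Theta(\log^* n)}/L^2$ for smooth costs and $\Theta(2^{\log^* n}/L)$ for Lipschitz costs. No simulation of a synchronous algorithm attains these rates, even with unlimited computation.

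## 1 INTRODUCTION

We consider convex problems whose variables are fixed one at a time and whose cost terms each couple several variables. On the time axis, this includes online optimization with switching costs or memory (Lin et al., 2012; Li & Li, 2020; Li et al., 2021).

Our starting point is Anonymous (n.d.), called OAGD below. It shows that, on any graph and in any order, $L$-hop lookahead suffices to reproduce $L$ rounds of a synchronous algorithm online. Applied to Nesterov's method, this recipe gives regret $O(1/L^2)$ without strong convexity.

The recipe inherits the limits of the algorithm it simulates. In the max norm on $\mathbb R^d$, for instance, $L\le d$ gradient steps leave an error of $\Omega(1/(L\ln d))$ (Guzmán & Nemirovski, 2015, Corollary 1). This raises the following question: *does acceleration come from the simulated method or from the predictions themselves, and is anything lost by simulating a synchronous algorithm?*

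We show that the predictions suffice, up to a factor $2^{\Theta(\log^* n)}$ on general networks, and that the simulation does lose.

### 1.1 SETUP

Let $G$ be a graph on a set $V$ of $n$ vertices. Vertex $v$ carries a decision $x_v\in\mathcal X_v$, a nonempty compact convex set of diameter $D_v$ in a finite-dimensional normed space. The norms are arbitrary. The cost is a finite sum
$$C(\mathbf x)=\sum_e f_e(x_{S_e}),$$
where each scope $S_e$ is a clique of $G$. The dynamic regret of $\bar{\mathbf x}$ is $C(\bar{\mathbf x})-C(\mathbf x^*)$, where $\mathbf x^*$ minimizes $C$ over $\mathcal X=\prod_v\mathcal X_v$.

**Definition 1.1** ($L$-hop prediction)**.** *The vertices are requested in an arbitrary order $v_1,\dots,v_n$. Let $V_t$ be the set of vertices within distance $L$ of $\{v_1,\dots,v_t\}$. At time $t$ the decision maker (DM) sees the graph induced on $V_t$, the sets $\mathcal X_v$ for $v\in V_t$, and a prediction $f_e^{(t)}$ of every term with $S_e\subset V_t$. The DM then fixes $\bar x_{v_t}$.*

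The DM knows $L$ and $n$. We call an algorithm *synchronous* if, under exact predictions, $\bar x_v$ depends on the costs and feasible sets only within distance $L$ of $v$. Every algorithm that the recipe of OAGD produces from a fixed or locally computed initialization is synchronous.

*Motivating example 1: the time axis.* Take $v_t=t$, and join times that differ by at most $w=a+b\ge1$. Terms depending on $x_{(t-a):(t+b)}$ with $k$-step predictions give $L=\lfloor k/w\rfloor$.

*Motivating example 2: non-Euclidean costs.* Let $x_t\in[0,1]^d$ be server loads, and charge the soft maximum of the coordinates of $x_t-x_{t-1}$. In the max norm, both smoothness and diameter are $O(1)$. A Euclidean bound pays the squared diameter $d$.

*Motivating example 3: requests on a network.* Jobs that share resources are coupled by a graph, which may be unrelated to the order in which their allocations are committed.

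### 1.2 MAIN RESULTS

Our algorithm solves the visible problem at each time. It answers a request with a weighted average of its past solutions, using nearly the same weights at adjacent vertices.

**Assumption 1.1** (convex, $q$-smooth terms)**.** *Each $f_e$ is convex and finite on the whole space. There are $q\in[1,2]$ and $\lambda_{e,v}\ge0$, with $\sum_{e:v\in S_e}\lambda_{e,v}\le1$ for each $v$, such that for all $x,\delta$ and all $g\in\partial f_e(x)$,*
$$f_e(x+\delta)\le f_e(x)+\langle g,\delta\rangle+\frac1q\sum_{v\in S_e}\lambda_{e,v}\|\delta_v\|^q. \tag{1}$$

After scaling, $q=2$ covers smooth costs and $q=1$ covers Lipschitz costs.

**Assumption 1.2** (prediction error)**.** *Each $f_e^{(t)}$ is convex and finite. For every feasible $x$ and $\hat g\in\partial f_e^{(t)}(x)$, some $g\in\partial f_e(x)$ satisfies $\|g_v-\hat g_v\|_*\le\epsilon^{(t)}_{e,v}$ for all $v\in S_e$. We write $\epsilon_v^{(t)}=\sum_{e:v\in S_e}\epsilon^{(t)}_{e,v}$.*

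In the parametric model of OAGD, $\epsilon^{(t)}_{e,v}=h_{e,v}\|\hat\theta_e^{(t)}-\theta_e^*\|$.

**Theorem 1.1.** *Under Assumptions 1.1 and 1.2, the deterministic Algorithm 1 satisfies*
$$C(\bar{\mathbf x})-C(\mathbf x^*)\le\frac1q\Big(\frac{\Lambda}{L}\Big)^q\sum_vD_v^q+\sum_vD_v\sum_t\varphi_v(t)\,\epsilon_v^{(t)}, \tag{2}$$
*where the averaging weights $\varphi_v$ are probability vectors, and*

- *on every network and for every order, $\Lambda=1400\cdot2^{\log^*n}$, provided $L\ge\Lambda$;*
- *on the time axis, $\Lambda=\pi$, provided $L\ge2$.*

*The algorithm does not use the norms, $q$, the $\lambda_{e,v}$ or the error bounds.*

**Theorem 1.2.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $1\le L\le\sqrt n$ and $q\in[1,2]$. For each bound below there are a network, an order, and a distribution over instances satisfying Assumption 1.1, with $D_v\le1$ and exact predictions, such that*

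- *every online algorithm has expected regret at least $c\,n\min\{L,2^{\log^*n}\}/L^q$;*
- *every synchronous algorithm has expected regret at least $c\,n\min\{L,\log\log n\}/L^q$.*

*The algorithm may be randomized, and may know everything in advance except the linear single-vertex terms.*

For $L<\Lambda$ and exact predictions, one can run Frank–Wolfe through the recipe of OAGD. By (1), step size $\gamma_l=2/(l+2)$ gives optimality gaps $\Delta_{l+1}\le(1-\gamma_l)\Delta_l+\gamma_l^q\sum_vD_v^q$. Hence the regret is $O(L^{1-q})\sum_vD_v^q$. This completes Table 1.

| Algorithms | Lipschitz costs | Smooth costs |
|---|---|---|
| Online, upper bound | $\min\{L,2^{\log^*n}\}/L$ | $\min\{L,4^{\log^*n}\}/L^2$ |
| Online, lower bound | $\min\{L,2^{\log^*n}\}/L$ | $\min\{L,2^{\log^*n}\}/L^2$ |
| Synchronous, lower bound | $\min\{L,\log\log n\}/L$ | $\min\{L,\log\log n\}/L^2$ |

Table 1: Worst-case regret per decision over all networks and norms, up to absolute constants, for $L\le\sqrt n$.

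### 1.3 CONTRIBUTIONS

For smooth Euclidean costs on the time axis, OAGD proves the bound $4\mathcal R_0^2/L^2+4D_{\mathcal X}\sum_{l\le L}(l/L)^2\epsilon_l$. Here $\mathcal R_0$ is the distance from an initialization to $\mathbf x^*$, $D_{\mathcal X}^2=\sum_vD_v^2$, and the $\epsilon_l$ are prediction errors. The error weights sum to more than $4L/3$.

**Our contributions.** We obtain the accelerated rate in every norm, with no dependence on dimension and with error weights that sum to one. We extend it to every network, even one revealed online. We also determine the price of this generality, up to a constant for Lipschitz costs and up to the base of the exponential for smooth costs. Since $4^{\log^*n}=o(\log\log n)$, online algorithms are strictly stronger than simulated synchronous ones.

When the network and order are known in advance, Proposition 4.1 also gives a bound in terms of the initialization, a linear rate governed by $\sqrt\kappa$, and a bound for nonconvex costs.

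**Limitations.** For smooth costs we leave a gap between the bases 2 and 4. We assume that each term is convex on the whole space, while OAGD needs convexity only of the sum on $\mathcal X$. Our algorithm solves a convex program at each step, and its constant on general networks is large. The lower bounds use large degree and dimension.

### 1.4 NOTATIONS

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|_*$ for dual norms. Let $T_0=1$, $T_{j+1}=2^{T_j}$ and $\log^*n=\min\{j:n\le T_j\}$. Intervals are intervals of integers. Square roots, maxima and minima of probability vectors are taken coordinatewise. The length of the longest common prefix of two words is denoted $\mathrm{lcp}$.

## 2 CONNECTIONS WITH PREVIOUS WORKS

**Online optimization with predictions.** Averaging finite-horizon solutions goes back to AFHC (Lin et al., 2012) and CHC (Chen et al., 2016). Uniform averaging gives guarantees of order $1/k$; see also Lin et al. (2020). The faster rates of Li & Li (2020), Li et al. (2021), Wang et al. (2024) and OAGD are Euclidean. Our weights on the time axis are inspired by the IMS localization formula (Simon, 1983).

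**First-order methods.** Oracle complexity depends strongly on geometry (Guzmán & Nemirovski, 2015; Loginov et al., 2026). Our results concern lookahead and do not improve oracle complexity. On bounded domains, d'Aspremont (2008) already showed that gradient errors need not accumulate in an offline accelerated method.

**Networks.** Lin et al. (2022) and Bhuyan et al. (2024) study decentralized agents with strongly convex Euclidean costs. Definition 1.1 has a single DM, and is the online-LOCAL model of Akbari et al. (2023) with predicted costs as inputs. The usual tool for localizing a graph problem, low-diameter decomposition (Linial & Saks, 1993), loses a factor $\log n$.

**Differential privacy.** Private quasi-concave optimization has error $\tilde\Theta(2^{\log^*N})$ (Cohen et al., 2023). The recursion in our Lemma 3.2 is adapted from Beimel et al. (2013). The reduction in Lemma C.1 follows Bun et al. (2015) and Cohen et al. (2023), and its adjacency is that of the interlacing graphs of Kalton (2007). We need a different notion of stability, so we prove both lemmas in full. Our contribution is their connection with regret, in both directions.

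## 3 TWO INGREDIENTS IN ALGORITHM DESIGN

Section 3.1 bounds the regret of an average of plans by the discrepancy between the weights at adjacent vertices. Section 3.2 constructs weights with small discrepancy.

### 3.1 AVERAGING LOCALLY OPTIMAL PLANS

**Definition 3.1** (stable weights)**.** *Finitely supported probability vectors $(\varphi_v)_{v\in V}$ are $\chi$-stable if, for each term $e$, there is a probability vector $\mu_e$ with support $\bigcup_{v\in S_e}\operatorname{supp}\varphi_v$ such that*
$$\sum_{t\in\operatorname{supp}\mu_e}\frac{(\varphi_v(t)-\mu_e(t))^2}{\mu_e(t)}\le\chi^2\qquad\text{for all }v\in S_e.$$

**Lemma 3.1.** *Let the weights be $\chi$-stable. Let $y_v^{(t)}\in\mathcal X_v$, and let $g_e^{(t)}\in\partial f_e(y^{(t)}_{S_e})$ for $t\in\operatorname{supp}\mu_e$. Put $\bar x_v=\sum_t\varphi_v(t)y_v^{(t)}$. Then for every $\mathbf u\in\mathcal X$,*
$$C(\bar{\mathbf x})-C(\mathbf u)\le\sum_v\sum_t\varphi_v(t)\Big\langle\sum_{e:v\in S_e}g^{(t)}_{e,v},\,y_v^{(t)}-u_v\Big\rangle+\frac{\chi^q}{q}\sum_vD_v^q .$$

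*Proof.* Fix $e$. For $v\in S_e$ put
$$c_v^{(t)}=\frac{\varphi_v(t)}{\mu_e(t)}-1,\qquad \delta_v^{(t)}=c_v^{(t)}(y_v^{(t)}-u_v).$$
Since $\sum_t\mu_e(t)c_v^{(t)}=0$, we have $\bar x_{S_e}=\sum_t\mu_e(t)(y_{S_e}^{(t)}+\delta^{(t)})$. Apply Jensen's inequality, then (1) at $y^{(t)}_{S_e}$, and then $f_e(y^{(t)}_{S_e})\le f_e(u_{S_e})+\langle g_e^{(t)},y^{(t)}_{S_e}-u_{S_e}\rangle$. This gives
$$f_e(\bar x_{S_e})\le f_e(u_{S_e})+\sum_{v\in S_e}\sum_t\mu_e(t)\Big[(1+c_v^{(t)})\langle g^{(t)}_{e,v},y_v^{(t)}-u_v\rangle+\frac{\lambda_{e,v}}q|c_v^{(t)}|^qD_v^q\Big].$$
Here $\mu_e(t)(1+c_v^{(t)})=\varphi_v(t)$, and $\sum_t\mu_e(t)|c_v^{(t)}|^q\le\chi^q$ because $q\le2$. Now sum over $e$. □

If each plan is optimal at the vertices that use it, the first sum is nonpositive. For smooth costs only the second-order term $\chi^2$ remains, which is the source of the acceleration.

### 3.2 A STABLE CHOICE OF PAST TIMES

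Let $\tau_r(v)$ be the first time at which a vertex within distance $r$ of $v$ is requested. It is nonincreasing in $r$, and
$$\tau_{r+1}(v')\le\tau_r(v)\qquad\text{whenever }v,v'\text{ are adjacent or equal}. \tag{3}$$
Vertex $v$ can use the plan from any time in $[\tau_{L-1}(v),\tau_0(v)]$. At such times all its terms are visible and its decision is still open.

Choosing $\tau_r(v)$ for a random $r$ is not stable, because the times of two neighbors may interlace without ever coinciding. We instead choose a time scale recursively, and then round to that scale.

A *chain of length $R$* is a sequence $I(0)\subset\dots\subset I(R)$ of nonempty intervals. Two chains are *adjacent* if $I(r)\subset I'(r+1)$ and $I'(r)\subset I(r+1)$ for all $r<R$. The *spread* of a family of probability vectors is $\|\max\sqrt\varphi-\min\sqrt\varphi\|_2$.

**Lemma 3.2.** *Let $\alpha\ge1$ and $j\ge0$ be integers. There are an integer $R<17\alpha2^j$ and a map that assigns to each chain $I$ of length $R$ in $[0,4T_j-1]$ a probability vector supported on $I(R)$. For any family of pairwise adjacent chains, the assigned vectors have spread at most $e^{11/\alpha}-1$.*

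The construction and proof are in Appendix A.

## 4 ALGORITHMS AND PERFORMANCE

On a general network, set $j=\log^*n$ and $\alpha=\lfloor L/(34\cdot2^j)\rfloor$. The length $R$ in Lemma 3.2 then satisfies $2R\le L-1$. Let $\varphi_v$ be the vector assigned to the chain
$$I_v(r)=[\tau_{R+r}(v),\ \tau_{R-r}(v)],\qquad0\le r\le R. \tag{4}$$
This chain is known when $v$ is requested.

On the time axis, set
$$\varphi_v\big((\lceil v/w\rceil-l)w+1\big)=\omega_l:=\frac2L\sin^2\frac{\pi l}L,\qquad l=1,\dots,L-1. \tag{5}$$
Times $t\le0$ are treated as copies of time 1.

---

**Algorithm 1:** stable plan averaging

**for** $t=1,\dots,n$ **do**

1. Compute a minimizer $\mathbf y^{(t)}$ of $\sum_{e:S_e\subset V_t}f_e^{(t)}(y_{S_e})$ over $\prod_{v\in V_t}\mathcal X_v$.
2. For $v=v_t$, compute $\varphi_v$ from (4), or from (5) on the time axis.
3. Output $\bar x_v=\sum_s\varphi_v(s)\,y_v^{(s)}$.

---

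*Proof of Theorem 1.1.* **Validity.** If $\varphi_v(t)>0$, then $t\le\tau_0(v)$ and every term containing $v$ is visible at time $t$. For (4), this follows from $2R\le L-1$. For (5), it follows from $t\le v$ and $v+w\le t+Lw$.

**Optimality of the plans.** The feasible set in Step 1 is a product. Hence there are $\hat g_e^{(t)}\in\partial f_e^{(t)}(y^{(t)}_{S_e})$ such that
$$\Big\langle\sum_{e:v\in S_e}\hat g^{(t)}_{e,v},\,y_v^{(t)}-x_v^*\Big\rangle\le0\qquad\text{whenever }\varphi_v(t)>0.$$
Replacing them by the true subgradients from Assumption 1.2 raises the left side by at most $D_v\epsilon_v^{(t)}$. By Lemma 3.1, it remains to show that the weights are $(\Lambda/L)$-stable.

**Stability on a network.** By (3), the chains $I_v$ with $v\in S_e$ are pairwise adjacent. Let $U$ be the spread of their vectors. Put $M=\max_{v\in S_e}\sqrt{\varphi_v}$, so that $1\le\|M\|_2\le1+U$, and define $\sqrt{\mu_e}=M/\|M\|_2$.

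This is the projection of $M$ onto the unit ball, so $\|\sqrt{\varphi_v}-\sqrt{\mu_e}\|_2\le\|\sqrt{\varphi_v}-M\|_2\le U$. Also $\sqrt{\varphi_v/\mu_e}\le1+U$. Therefore
$$\sum_t\frac{(\varphi_v-\mu_e)^2}{\mu_e}=\sum_t(\sqrt{\varphi_v}-\sqrt{\mu_e})^2\Big(1+\sqrt{\varphi_v/\mu_e}\Big)^2\le U^2(2+U)^2 .$$
Since $L\ge\Lambda$, we have $\alpha\ge22$, and so $\alpha\ge\frac{22}{23}\cdot\frac{L}{34\cdot2^j}$. Thus
$$U(2+U)\le e^{22/\alpha}-1\le\frac{22(e-1)}{\alpha}\le\frac\Lambda L. \tag{6}$$

**Stability on the time axis.** On a scope, $\lceil v/w\rceil$ takes at most two values, and they are consecutive. Let $\varphi,\varphi'$ be the corresponding vectors, and take $\mu_e=(\varphi+\varphi')/2$. With $\omega_0=\omega_L=0$,
$$\sum_t\frac{(\varphi-\mu_e)^2}{\mu_e}=\sum_t\frac{(\varphi-\varphi')^2}{2(\varphi+\varphi')}\le\sum_{l=0}^{L-1}(\sqrt{\omega_{l+1}}-\sqrt{\omega_l})^2=4\sin^2\frac\pi{2L}\le\frac{\pi^2}{L^2}.\qquad\square$$

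The proof uses optimality of $\mathbf y^{(t)}$ only where $\varphi_v(t)>0$. On the time axis, each plan can therefore be computed on a window of fewer than $k$ decisions, with arbitrary feasible boundary values.

**Proposition 4.1.** *Suppose that the network, the scopes and the order are known in advance, and that a point $z_v\in\mathcal X_v$ is revealed with each $v$. Let $\Lambda$ and $L$ be as in Theorem 1.1.*

1. *If Assumption 1.1 holds, and Assumption 1.2 holds at all points, feasible or not, then (2) is attainable with $\sum_v\|z_v-x_v^*\|^q$ in place of $\sum_vD_v^q$.*
2. *Suppose also that $q=2$, predictions are exact, and $C(\mathbf x)-C(\mathbf x^*)\ge\frac\kappa2\sum_v\|x_v-x_v^*\|^2$ on $\mathcal X$, where $0<\kappa\le1$. If $m=\lfloor L/\lceil2\Lambda/\sqrt\kappa\rceil\rfloor\ge1$, then regret $\frac\kappa2\,4^{-m}\sum_v\|z_v-x_v^*\|^2$ is attainable.*
3. *For arbitrary continuous terms on compact sets, with exact predictions, a randomized algorithm has expected regret at most $\frac{1400\cdot2^{\log^*n}}{L}\sum_e(\max f_e-\min f_e)$.*

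The proof is in Appendix B.

## 5 LOWER BOUNDS

Both parts of Theorem 1.2 come from a guessing game.

A *puzzle of radius $\ell$* has a uniformly random secret $\xi$ in a finite set $\Xi$, a finite graph whose vertices are called *hubs*, and a finite set $\mathcal T$ of *tests*. Each hub sees a *clue*, which is a function of $\xi$.

A *rule* gives, for each hub $v$ and secret $\xi$, a distribution $p_v^\xi$ on the guesses $\xi'$ that have the same clue at $v$ as $\xi$. The rule is *synchronous* if $p_v^\xi$ depends only on the clues at distance less than $\ell$ from $v$. Given an order of the hubs, it is *online* if $p_v^\xi$ depends only on the clues at distance less than $\ell$ from $v$ or from an earlier hub.

A test consists of:

- an ordered pair $(v,v')$ of adjacent hubs;
- functions $A_1,\dots,A_m$ on $\Xi$, with $m\le2\ell$, each of which determines the previous one;
- scores $\gamma(0),\dots,\gamma(m)\in[0,1]$.

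The *depth* $\mathrm{dep}(\xi,\xi')$ is the number of indices $i$ with $A_i(\xi)=A_i(\xi')$. The *advantage* of the test against a rule is
$$\mathbb E_\xi\sum_{\xi'}\big(p_v^\xi(\xi')-p_{v'}^\xi(\xi')\big)\,\gamma(\mathrm{dep}(\xi,\xi')).$$
A puzzle is *hard* for a class of rules if, against every rule in the class, some test has advantage at least $1/2$.

**Lemma 5.1.** *Suppose a puzzle of radius $\ell\le L$ is hard for online (respectively synchronous) rules. Then there is a random instance of the kind in Theorem 1.2, on $n_1\le15|\mathcal T|L$ vertices, on which every online (respectively synchronous) algorithm has expected regret at least $10^{-6}\,n_1\ell/L^q$.*

**Lemma 5.2.** *For every $j\ge0$, there is a puzzle of radius $2^j$ that is hard for online rules and has $\log^*|\mathcal T|\le j+O(1)$.*

**Lemma 5.3.** *For every $\ell\ge1$, there is a puzzle of radius $\ell$ that is hard for synchronous rules and has $\log\log|\mathcal T|=O(\ell)$.*

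These lemmas are proved in Appendix C.

*Proof of Theorem 1.2.* In Lemma 5.2 or 5.3, take the largest radius $\ell\le L$ with $15|\mathcal T|\le\sqrt n$. For large $n$ it exists, and it is $\Omega(\min\{L,2^{\log^*n}\})$ or $\Omega(\min\{L,\log\log n\})$ respectively. Lemma 5.1 gives an instance on $n_1\le n$ vertices.

Use $\lfloor n/n_1\rfloor$ disjoint copies with independent secrets, and pad with isolated vertices. For each copy, the other secrets act as internal randomness of the algorithm. The copies cover at least $n/2$ vertices, and their regrets add. □

## REFERENCES

A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi, J. Suomela. Locality in online, dynamic, sequential, and distributed graph algorithms. *ICALP*, 2023.

Anonymous. Online convex optimization with prediction through accelerated gradient descent. Manuscript, n.d.

A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.

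N. Bhuyan, D. Mukherjee, A. Wierman. Optimal decentralized smoothed online convex optimization. arXiv:2411.08355, 2024.

M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

N. Chen, J. Comden, Z. Liu, A. Gandhi, A. Wierman. Using predictions in online optimization: looking forward with an eye on the past. *SIGMETRICS*, 2016.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optimization*, 2008.

C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly J. Mathematics*, 2007.

J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

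Y. Li, N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*, 2020.

Y. Li, G. Qu, N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. *IEEE Trans. Automatic Control*, 2021.

M. Lin, Z. Liu, A. Wierman, L. Andrew. Online algorithms for geographical load balancing. *IGCC*, 2012.

Y. Lin, G. Goel, A. Wierman. Online optimization with predictions and non-convex losses. *SIGMETRICS*, 2020.

Y. Lin, J. Gan, G. Qu, Y. Kanoria, A. Wierman. Decentralized online convex optimization in networked systems. *ICML*, 2022.

N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*, 1983.

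Z. Wang et al. Online convex optimization with memory and limited predictions. arXiv:2410.23574, 2024.

## A ADDITIONAL RESULTS FOR SECTION 3.2

We first record three facts about spread.

**(S1) Weights.** Suppose each vector is proportional to the coordinatewise square of a nonnegative weight vector. Suppose the weight vectors are supported on a common set of $m$ points, differ pairwise by at most 1 in each coordinate, and each have a coordinate at least $s$. Then the spread is at most $m/s$.

Indeed, normalization is $(1/s)$-Lipschitz on vectors of Euclidean norm at least $s$. So each of the $m$ coordinates of $\sqrt\varphi$ varies by at most $\sqrt m/s$.

**(S2) Two stages.** Suppose the first-stage laws have spread at most $U_1$. Suppose that, for each outcome, the second-stage laws of those members that can produce it have spread at most $U_2$. Then the joint laws have spread $U$ with $1+U\le(1+U_1)(1+U_2)$.

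To see this, let $a^\pm$ and $b^\pm$ be the maxima and minima of the square roots in the two stages. The joint square roots lie between $a^-b^-$ and $a^+b^+$, and
$$a^+b^+-a^-b^-=(a^+-a^-)b^++a^-(b^+-b^-).$$
Now use $\|a^-\|_2\le1$, and $\|b^+\|_2\le1+U_2$ for each first-stage outcome.

**(S3) Merging.** Applying a fixed function to the outcome does not increase the spread. This is the triangle inequality on each fiber of the function.

*Proof of Lemma 3.2.* Put $R_0=\alpha$, $s_j=\alpha j(j+1)$ and $R_j=2R_{j-1}+2s_j$. Since $\sum_{j\ge1}j(j+1)2^{-j}=8$, we have $R_j<17\alpha2^j$.

We describe a random choice, by induction on $j$. Every weighted draw below has probabilities proportional to squared weights. Every weight counts the indices $r$, in a fixed range, for which $I(r)$ meets a given set. The weights of adjacent chains therefore differ by at most 1.

For $j=0$, give $x\in[0,3]$ the weight $\#\{r\in[\alpha]:x\in I(r)\}$. By (S1), the spread is at most $4/\alpha$.

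For $j\ge1$, write $s=s_j$, $R'=R_{j-1}$ and $R=R_j$. The choice has three stages.

1. *Choose a scale.* Let $\eta(r)=\lceil\log_2|I(r)|\rceil$, which is at most $T_{j-1}+2\le4T_{j-1}-1$. Draw $h$ recursively from the chain
$$r\mapsto[\eta(s+R'-r),\ \eta(s+R'+r)],\qquad0\le r\le R'.$$
Adjacent chains give adjacent chains here. Since $\eta(s)\le h\le\eta(R-s)$, we have $|I(s)|\le2^h$ and $|I(R-s)|\ge g:=\max\{1,2^{h-1}\}$.

2. *Choose a cell.* Partition $\mathbb Z$ into the cells $[i2^h,(i+1)2^h-1]$. Draw one with weight $\#\{r\in[s]:I(r)\text{ meets the cell}\}$. Some cell has weight $s$. Among the members that can produce $h$, the intervals $I(s)$ have size at most $2^h$ and share a point by adjacency. Together they meet at most three cells, so the spread is at most $3/s$.

3. *Choose a point.* The candidates are the multiples of $g$ at distance less than $g$ from the cell. There are at most four. Draw one, $x$, with weight $\#\{r:R-s<r\le R,\ x\in I(r)\}$. The interval $I(R-s)$ meets the cell and has at least $g$ points, so it contains a candidate. That candidate has weight $s$, so the spread is at most $4/s$.

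The output lies in $I(R)$. By (S2) and (S3), the final spread $U$ satisfies
$$\ln(1+U)\le\frac4\alpha+\sum_{i\ge1}\frac7{\alpha i(i+1)}=\frac{11}\alpha.\qquad\square$$

## B ADDITIONAL RESULTS FOR SECTION 4

*Proof of Proposition 4.1.* All the vectors $\varphi_v$ and $\mu_e$ can now be computed in advance.

**Part 1.** Define
$$Q_t(\mathbf y)=\sum_{e:\mu_e(t)>0}\mu_e(t)\,f_e\Big(\big(z_v+\tfrac{\varphi_v(t)}{\mu_e(t)}(y_v-z_v)\big)_{v\in S_e}\Big).$$
All its terms are visible at time $t$. In Step 1 of Algorithm 1, minimize the predicted version of $Q_t$ instead. By Jensen's inequality, $C(\bar{\mathbf x})\le\sum_tQ_t(\mathbf y^{(t)})$.

The function $f_e-f_e^{(t)}$ is locally Lipschitz, and almost everywhere its gradient in block $v$ has norm at most $\epsilon^{(t)}_{e,v}$. It is therefore $\epsilon^{(t)}_{e,v}$-Lipschitz in that block. Hence
$$Q_t(\mathbf y^{(t)})\le Q_t(\mathbf x^*)+\sum_v\varphi_v(t)\epsilon_v^{(t)}D_v.$$
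The arguments in $Q_t(\mathbf x^*)$ are $x_v^*+c_v^{(t)}(x_v^*-z_v)$, with $c_v^{(t)}$ as in Lemma 3.1. Apply (1) at $x^*_{S_e}$ with a fixed subgradient, and sum over $t$. The linear terms cancel, which leaves
$$\sum_tQ_t(\mathbf x^*)\le C(\mathbf x^*)+\frac1q\Big(\frac\Lambda L\Big)^q\sum_v\|x_v^*-z_v\|^q.$$

**Part 2.** Let $L_1=\lceil2\Lambda/\sqrt\kappa\rceil$. Run Part 1 in $m$ stages with parameter $L_1$, each initialized by the output of the previous stage. In stage $i$, replace $\tau_r$ by $\tau_{o_i+r}$, where $o_i=(m-i)L_1$. On the time axis, move the times in (5) earlier by $o_iw$.

Stage $i$ determines its value at $v'$ by time $\tau_{o_i}(v')$. Stage $i+1$ needs this value only at times $t\ge\tau_{o_i-1}(v)$, with $v$ adjacent or equal to $v'$. By (3) it is then available.

Each stage has regret at most $\kappa/8$ times its initial squared distance to $\mathbf x^*$. By the growth condition, it divides that squared distance by at least 4. The bound follows.

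**Part 3.** The claim is trivial unless $L\ge1400\cdot2^{\log^*n}$, so we may use the weights from (4). We apply correlated sampling (Kleinberg & Tardos, 2002). Draw one sequence of independent uniform pairs $(t,\rho)\in[n]\times[0,1]$. Let $t(v)$ be the time in the first pair with $\rho<\varphi_v(t)$.

The labels $t(v)$ agree on $S_e$ with probability at least $\sum_t\min_v\varphi_v(t)/\sum_t\max_v\varphi_v(t)$, where $v$ ranges over $S_e$. So they disagree with probability at most
$$\sum_t\big(\max_v\varphi_v(t)-\min_v\varphi_v(t)\big)\le U(2+U),$$
by Cauchy–Schwarz. This is bounded in (6).

At time $t$, fix the variables labeled $t$ so as to minimize the sum of the terms whose whole scope is labeled $t$. These terms together cost no more than at $\mathbf x^*$. Each term with mixed labels loses at most $\max f_e-\min f_e$. □

## C ADDITIONAL RESULTS FOR SECTION 5

### C.1 FROM PUZZLES TO NETWORKS

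*Proof of Lemma 5.1.* Every decision will lie in the probability simplex on $\Xi$, with norm $\|\cdot\|=\frac12\|\cdot\|_1$.

**A smooth function for each test.** For each $i\le m$, assign independent uniform bits to the values of $A_i$. This defines a random hash $h:\Xi\to\{0,1\}^m$. Put $\hat\gamma(m)=\gamma(m)$, and $\hat\gamma(i)=2\gamma(i)-\gamma(i+1)$ for $i<m$. Then $|\hat\gamma|\le2$.

If $\mathrm{dep}(\xi,\xi')=i$, the first $i$ bits of $h(\xi)$ and $h(\xi')$ agree. Each later bit agrees independently with probability $1/2$. Downward induction on $i$ gives $\mathbb E_h\,\hat\gamma(\mathrm{lcp}(h(\xi),h(\xi')))=\gamma(i)$.

For $z\in\mathbb R^\Xi$, define the convex Lipschitz function
$$F(z)=\mathbb E_h\ln\Big(2^{-m}\sum_{\sigma\in\{0,1\}^m}\exp\sum_{\xi'}z(\xi')\,\hat\gamma\big(\mathrm{lcp}(\sigma,h(\xi'))\big)\Big).$$
It does not depend on the secret, and $F(0)=0$. Keeping only the summand $\sigma=h(\xi)$ shows that, for every $\xi$,
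$$F(z)\ge\sum_{\xi'}z(\xi')\,\gamma(\mathrm{dep}(\xi,\xi'))-2\ell\ln2. \tag{7}$$
For a perturbation of max norm $\rho$, the first-order remainder of log-sum-exp is at most $\min\{\rho^2/2,2\rho\}\le2\rho^q$. Here $\rho\le4\|\delta\|$, so the remainder of $F$ is at most $32\|\delta\|^q$.

**A fixed list of tests.** The allowed rules form a polytope, and advantages are linear in the rule. By the minimax theorem, some distribution $\nu$ on $\mathcal T$ has mean advantage at least $1/2$ against every allowed rule.

List each test $\theta$ exactly $\lceil4|\mathcal T|\nu(\theta)\rceil$ times. The list has length $K\le5|\mathcal T|$. Advantages are at least $-1$, so the total advantage of the list is at least $2|\mathcal T|-|\mathcal T|\ge K/5$.

**The network.** Let $J=\lceil L/\ell\rceil$. Give each hub $v$ as many copies as it has occurrences in the list, say $\Delta_v$. For each listed test on $(v,v')$, add a path of $J$ new vertices. Join its first vertex to all copies of $v$, by edges of weight $1/\Delta_v$. Join its last vertex to the copies of $v'$ in the same way. Edges inside the path have weight 1.

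There are $n_1=K(J+2)\le15|\mathcal T|L$ vertices. The hub copies are requested first, in hub order.

**The costs.** Orient the edges of each test from $v$ toward $v'$. Let $P=20\ell(J+1)$, so that $P\le60L$. An edge from decision $x$ to decision $x'$ costs its weight times
$$\frac1{256}P^{-q}F\big(P(x-x')\big).$$
Per unit weight, the remainder is at most $\frac14(\|\delta\|^q+\|\delta'\|^q)$. Each vertex has total incident weight at most 2, so Assumption 1.1 holds.

Finally, each hub copy pays a large multiple of the mass that it puts on guesses inconsistent with its clue. These linear terms are the only data that depend on $\xi$. Choose the multiple larger than the Lipschitz constant of the other costs. Moving inconsistent mass to a consistent guess then never increases the cost, so we may assume that the algorithm uses no such mass.

**The regret.** Playing the point mass at $\xi$ everywhere costs 0. The regret is therefore at least the algorithm's cost.

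Let $p_v$ be the mean decision of the copies of $v$. Hubs at distance at least $\ell$ have their copies at distance at least $\ell(J+1)>L$. So the $p_v$, averaged over the algorithm's randomness, form an allowed rule. Hubs without copies can be given any fixed guess consistent with their clue.

By Jensen's inequality, the edges of one listed test cost at least
$$\frac{J+1}{256P^q}\,F\big(20\ell(p_v-p_{v'})\big).$$
Summing over the list and using (7), the expected cost is at least
$$\frac{J+1}{256P^q}\Big(20\ell\cdot\frac K5-2\ell K\ln2\Big)\ge\frac{n_1\ell}{256(60L)^q}\ge10^{-6}\,\frac{n_1\ell}{L^q}.\qquad\square$$

### C.2 A HARD PUZZLE FOR ONLINE RULES

Call nondecreasing tuples $d,d'\in[N]^\ell$ *adjacent* if $d_i\le d'_{i+1}$ and $d'_i\le d_{i+1}$ for all $i<\ell$. Put $\delta_j=2^{-j-2}$, $N_0=2$ and $N_{j+1}=(1/\delta_{j+1})^{N_j}$.

**Lemma C.1.** *Let $\ell=2^j$. Let $Y$ be a randomized map from nondecreasing tuples in $[N_j]^\ell$ to $[N_j]$, with $\Pr[d_1\le Y(d)\le d_\ell]\ge1-\delta_j$ for all $d$. Then there are adjacent $d,d'$ and a set $E\subset[N_j]$, whose indicator changes value at most $\ell$ times, such that*
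$$\Pr[Y(d)\in E]-\Pr[Y(d')\in E]\ge1/2.$$

*Proof.* For $j=0$, take $d=(1)$, $d'=(2)$ and $E=\{1\}$.

Now let $Y$ be a map at level $j+1$. Identify $[N_{j+1}]$ with the words of length $N_j$ over $1/\delta_{j+1}$ letters, in lexicographic order. For a word $z$, let $z^-(i)$ and $z^+(i)$ be the first and last words that share its first $i$ letters. For $d$ at level $j$, set
$$d^z=\big(z^-(d_1),\dots,z^-(d_\ell),\,z^+(d_\ell),\dots,z^+(d_1)\big).$$
The function $z^-$ is nondecreasing, $z^+$ is nonincreasing, and $z^-\le z\le z^+$. Hence $d^z$ is nondecreasing, and adjacent tuples have adjacent images.

Define $Y'(d)=\max\{1,\mathrm{lcp}(Y(d^z),z)\}$, with $z$ uniformly random. With probability at least $1-\delta_{j+1}$, the word $Y(d^z)$ lies between $z^-(d_1)$ and $z^+(d_1)$, and then $Y'(d)\ge d_1$. The tuple $d^z$ depends only on the first $d_\ell$ letters of $z$, so $\Pr[Y'(d)>d_\ell]\le\delta_{j+1}$. Thus $Y'$ satisfies the hypothesis at level $j$.

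Take $d,d',E$ for $Y'$ by induction, and fix a word $z$ for which the difference of probabilities is at least $1/2$. The function $y\mapsto\max\{1,\mathrm{lcp}(y,z)\}$ is nondecreasing up to $z$ and nonincreasing afterward. So the indicator of the preimage of $E$ changes value at most $2\ell$ times. This preimage, with $d^z$ and $d'^z$, proves the claim at level $j+1$. □

*Proof of Lemma 5.2.* Let $\ell=2^j$ and $N=N_j$. The hubs are the nondecreasing tuples in $[N]^\ell$, with the adjacency above, ordered by their last entry. The secret is a word of length $N$ over $1/\delta_j$ letters. The clue of hub $d$ is $\xi_{1:d_1}$.

Consider a hub at distance less than $\ell$ from $d$ or from an earlier hub. By the definition of adjacency, its first entry is at most $d_\ell$. An online guess $\xi'$ at $d$ therefore depends only on $\xi_{1:d_\ell}$. Hence $Y(d)=\mathrm{lcp}(\xi,\xi')$ is at least $d_1$, and it exceeds $d_\ell$ with probability at most $\delta_j$.

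Include one test for every adjacent pair and every set $E$ whose indicator changes value at most $\ell$ times. If the changes occur on entering $s_1<\dots<s_m$, take $A_i(\xi)=\xi_{1:s_i}$. Choose $\gamma$ so that the score is the indicator of $\mathrm{lcp}(\xi,\xi')\in E$. By Lemma C.1, the puzzle is hard.

There are at most $N^{2\ell}2^N$ tests. For $j\ge1$ we have $N_{j+1}\le2^{N_j^2}$, and so $4N_{j+1}^2\le2^{4N_j^2}$. Hence $\log^*|\mathcal T|\le j+O(1)$. □

### C.3 A HARD PUZZLE FOR SYNCHRONOUS RULES

*Proof of Lemma 5.3.* Let $Q=2^{8\ell+1}$, let $\Sigma$ be a set of size $(\ell+1)Q$, and let $\Xi=[4]^\Sigma$. A hub is a map $r:\Sigma\to\{0,\dots,\ell\}$ that takes each value, or *level*, exactly $Q$ times. Two hubs are adjacent if they differ by at most 1 everywhere. The clue of $r$ is the restriction of $\xi$ to level 0. A synchronous guess at $r$ is therefore independent of the letters of $\xi$ at level $\ell$.

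**The tests.** For each $b\in\{1,2,4,\dots,2^{8\ell-1}\}$, choose disjoint sets $B_1,\dots,B_{2\ell}$ of size $b$, and adjacent hubs $r,r'$ such that, for $i\in[\ell]$,
$$(r,r')=(i,i-1)\text{ on }B_{2i-1},\qquad(r,r')=(i,i)\text{ on }B_{2i}.$$
To see that such hubs exist, add for each $i$ another $b$ elements with $(r,r')=(i-1,i)$. The two maps then have equal level counts, each at most $3b\le Q$, and they can be completed identically.

Let $A_i$ be the restriction of $\xi$ to $B_1\cup\dots\cup B_i$, and let $\gamma$ be the indicator of even depth. Include the images of these tests under all permutations of $\Sigma$. Then $|\mathcal T|\le8\ell\,|\Sigma|!$, so $\log\log|\mathcal T|=O(\ell)$.

**Hardness.** Fix a synchronous rule. Consider the probability that the guess at a hub agrees with $\xi$ on a given set, averaged over simultaneous permutations of the hub and the set. This average depends only on how many elements the set has at each positive level. It is nonincreasing in these counts.

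Let $\Psi_i(b)$ be its value for a set with $b$ elements at each of the levels $1,\dots,i$ and none above. The numbers
$$\Gamma(b)=\sum_{i=1}^\ell\big(\Psi_i(b)-\Psi_i(2b)\big)$$
telescope to at most $\ell$ over the $8\ell$ values of $b$. So some $b$ has $\Gamma(b)\le1/8$. We average over the tests with this $b$.

- For the guess at $r$, depth $2i-1$ has probability at most $\Psi_i(b)-\Psi_i(2b)$. So the depth is even with probability at least $7/8$.
- For the guess at $r'$, depth 0 is impossible. Depth $2i$ has probability at most $\Psi_i(b)-\Psi_i(2b)$ for $1\le i<\ell$. Depth $2\ell$ requires guessing a letter at level $\ell$, so it has probability at most $1/4$. So the depth is even with probability at most $3/8$.

The mean advantage is at least $1/2$, and hence some test has advantage at least $1/2$. □
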